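\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Span}{Span}

\title{The Number of Krylov Subspaces and Preconditioner Applications in Reduced Basis Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work relates the offline cost of Krylov-based reduced basis methods to the Kolmogorov widths $d_n$ of the solution manifold. First we consider uniformly positive-definite problems with $J$ affine terms whose coefficients generate a cone of positive measure. With $J-1$ exact preconditioners, $O(n^{(J-2)/(J-1)})$ sufficiently long conjugate gradient runs at random parameters produce, with any prescribed probability below one, a space whose error is bounded by a fixed power of $d_n$. Thus far fewer than $n$ high-fidelity solves are needed. The exponent $(J-2)/(J-1)$ cannot be lowered.

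Then we show that this saving depends on exactness. For every uniformly positive-definite problem in an infinite-dimensional space, we determine how many applications of a black-box preconditioner with convergence factor $\rho$ a deterministic method needs, in the worst case, to reach accuracy $\varepsilon$. The answer is $\sum_n\log_+(d_n/\varepsilon)/\log(1/\rho)$, up to a factor arbitrarily close to one and a constant rescaling of $\varepsilon$. The same formula holds for nonsymmetric and indefinite problems with contractive preconditioners whose transposes are not used.
\end{abstract}

\noindent\textbf{Key words.} reduced basis method, parametric PDEs, Krylov subspace method, Kolmogorov width, preconditioning, complexity

\section{Introduction}\label{sec:intro}
Optimal design, inverse problems and uncertainty quantification require the solutions of a partial differential equation (PDE) $A(\mu)u_\mu=f$ for many parameters $\mu$ in a compact set $\cP$. A \emph{Reduced Basis Method} (RBM) builds a small subspace $V$ of the solution space $\cH$ in an offline stage and solves projected problems in $V$ in an online stage (cf.~\cite{HRS}). The accuracy of $V$ and its benchmark, the Kolmogorov width of the solution manifold $\cM=\{u_\mu:\mu\in\cP\}$, are
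\[
\sigma(V):=\sup_{\mu\in\cP}\dist(u_\mu,V),\qquad d_n:=\inf_{\dim V\le n}\sigma(V).
\]

Two kinds of guarantees are known for the offline stage. Greedy algorithms inherit algebraic and exponential decay rates of $d_n$, and reach the error $C\sqrt{d_n}$ with $2n$ snapshots (cf.~\cite{BCDDPW,DPW,LiSiegel}, and \cite{CDDN} for random training sets). They spend one high-fidelity solve on each basis vector. Taylor and compound Krylov spaces \cite{BC,AH} need solves with one reference operator only. For operators with $J$ affine terms, however, their general a priori bounds depend on $J$ and not on the actual widths, which may be much smaller.

Li, Zikatanov and Zuo \cite{LZZ} observed that one high-fidelity solve can supply a whole basis. If $J=2$ and $B=A(\mu_0)^{-1}$, the Krylov subspace of the Preconditioned Conjugate Gradient (PCG) method is the same for all $A(\mu)$ not proportional to $A(\mu_0)$. Their Reduced Conjugate Gradient Basis Method (RCGBM) therefore converges exponentially. For $J\ge3$ they proposed a sum of several Krylov subspaces (mRCGBM), and some of their experiments use inexact preconditioners. Their analysis covers neither case. This leaves two questions. How many Krylov subspaces are needed when $J\ge3$? What remains of the saving when $B$ is inexact?

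In this work, we answer both questions in terms of $d_n$. For the first, we assume that the problem is uniformly positive-definite and that its coefficient vectors generate a cone of positive measure in $\mathbb R^J$. We use $J-1$ exact preconditioners in place of one. Theorem \ref{thm:exact} shows that
\begin{equation}\label{eq:intro1}
O\big(n^{\frac{J-2}{J-1}}\big)\ \text{PCG runs of $m$ steps give}\quad \sigma(V)\le C(d_n^{\gamma}+q^m)
\end{equation}
with any prescribed probability below one. The constants $C$, $\gamma>0$ and $q<1$ are mesh-independent. The parameters of the runs are drawn at random, and no error estimator is used. For three terms, $O(\sqrt n)$ solves thus replace the $O(n)$ solves of a greedy algorithm, at the price of a smaller power of $d_n$. The number of runs in \eqref{eq:intro1} is optimal in order. With a single prescribed preconditioner, a three-term problem may need a number of runs of order $n/\log n$.

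For the second question, let $\cH$ be infinite-dimensional, and let the preconditioners be black boxes with PCG convergence factor $\rho\in(0,1)$. Let $N(\varepsilon)$ be the number of preconditioner applications that the best deterministic method needs to guarantee $\sigma(V)\le\varepsilon$ for all such preconditioners and all bases of $\cH$. Theorem \ref{thm:inexact} states that, for \emph{every} uniformly positive-definite problem and every $t\in(0,1]$,
\begin{equation}\label{eq:intro2}
W(C\varepsilon)\le N(\varepsilon)\log\frac1\rho\le(1+t)^2\,W(c\varepsilon),\qquad W(\varepsilon):=\sum_{n\ge0}\log_+\frac{d_n}{\varepsilon},
\end{equation}
where $\log_+=\max(\log,0)$ and $c,C$ are independent of $\varepsilon$. So each width costs as much as one PCG solve with relative tolerance $\varepsilon/d_n$. In particular, a bounded number of solves cannot suffice as $\varepsilon\to0$, even for $J=2$, unless $\cM$ spans a finite-dimensional space.

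The main idea behind \eqref{eq:intro1} is that each Krylov subspace resolves a line of parameters. After enough random lines have been resolved, the remainder of $\cM$ has low rank along most other lines, and a small grid of lines then determines it. The main idea behind \eqref{eq:intro2} is a preconditioner for which each application reduces a certain volume by at most the factor $\rho$.

Several tools are borrowed. Volumes of snapshots were used in \cite{DPW,LiSiegel}, and $W$ has the form of the classical entropy estimate for ellipsoids \cite{Mityagin}. The method attaining \eqref{eq:intro2} uses projected initial guesses, which go back to Fischer \cite{Fischer}; see also \cite{GKR,HCX}. Our lower bound uses a resisting oracle in the sense of Nemirovsky \cite{Nem}, and its hard operator is a many-vector version of Nesterov's tridiagonal example \cite{Nes}. Those lower bounds, and their recent extensions to randomized algorithms \cite{DEM,Shamir}, concern one linear system with a worst-case matrix. In \eqref{eq:intro2} the PDE is arbitrary and known to the method.

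All results assume exact arithmetic. We do not optimize $\gamma$. For exact preconditioners we claim optimality of the number of runs only, and not of their total length.

The paper proceeds as follows. Section \ref{sec:exact} treats exact preconditioners and multiple parameters. Section \ref{sec:inexact} proves \eqref{eq:intro2}, and Section \ref{sec:nonsym} extends it to nonsymmetric and indefinite problems. Section \ref{sec:compare} compares the two regimes.

\section{Parametric Elliptic Problems with Multiple Parameters}\label{sec:exact}
Let $\cH$ be a real separable Hilbert space with inner product $(\bullet,\bullet)$ and norm $\|\bullet\|$, e.g., a Sobolev space or a finite element space. We identify $\cH$ with its dual. Let $A(\mu)$ be self-adjoint and norm-continuous on the compact metric space $\cP$. After scaling, uniform positive-definiteness reads
\begin{equation}\label{eq:spd}
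I\le A(\mu)\le\chi I,\qquad\|f\|=1.
\end{equation}
We write $\|v\|_\mu^2=(A(\mu)v,v)$. The Galerkin solution $\hat u_\mu\in V$ satisfies
\[
\|u_\mu-\hat u_\mu\|\le\|u_\mu-\hat u_\mu\|_\mu\le\sqrt\chi\,\dist(u_\mu,V),
\]
so it suffices to estimate $\sigma(V)$.

Let $\vol(w_1,\dots,w_p)$ be the square root of the Gram determinant. It equals the product of the distances from each $w_i$ to the span of its predecessors. Suppose that the $w_i$ are independent, and let $X_E$ be the compression of a positive operator $X$ to their span $E$. Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
\det(X_E)\,\vol(w_1,\dots,w_p)^2\le\prod_{i=1}^p(Xw_i,w_i).
\end{equation}

In this section $J\ge2$, the map $\theta=(\theta_1,\dots,\theta_J):\cP\to\mathbb R^J$ is continuous, and
\begin{equation}\label{eq:affine}
A(\mu)=\sum_{j=1}^J\theta_j(\mu)A_j,\qquad\{t\theta(\mu):\mu\in\cP,\ 1\le t\le2\}\ \text{has positive measure in }\mathbb R^J.
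\end{equation}
For example, \eqref{eq:affine} holds for a diffusion coefficient whose values on $J$ subdomains vary independently in intervals.

Set $\ell=J-1$ and fix $\mu_0,\dots,\mu_\ell\in\cP$ such that $\theta(\mu_0),\dots,\theta(\mu_\ell)$ are linearly independent. For $s\in[0,1]^\ell$ and $1\le i\le\ell$ we define
\begin{gather*}
A[s]:=A(\mu_0)+\sum_{j=1}^\ell s_jA(\mu_j),\qquad v(s):=A[s]^{-1}f,\qquad B_i:=A(\mu_i)^{-1},\\
\cK^i_m(s):=\Span\big\{B_if,\ B_iA[s]B_if,\ \dots,\ (B_iA[s])^{m-1}B_if\big\}.
\end{gather*}
The space $\cK_m^i(s)$ is spanned by the search directions of $m$ PCG steps for $A[s]v=f$ with preconditioner $B_i$. Algorithm \ref{alg:cross}, which we call the cross RCGBM (cRCGBM), adds up $Jk^{J-2}$ such spaces.

\begin{algorithm}[ht]
\caption{${\rm cRCGBM}(\mu_0,\dots,\mu_\ell,k,m)$ for solving $A(\mu)u_\mu=f$}\label{alg:cross}
\begin{algorithmic}
\State \textbf{Input:} integers $k,m\ge1$ and the preconditioners $B_1,\dots,B_\ell$.
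\State \textbf{Offline Stage:} set $L=k^{\ell-1}$;
\State draw $s^1,\dots,s^L\in[0,1]^\ell$ and nodes $y_{i,1},\dots,y_{i,k}\in[0,1]$, $2\le i\le\ell$, independently and uniformly;
\State use PCG to construct
\[
U=\sum_{l=1}^L\sum_{i=1}^\ell\cK_m^i(s^l),\qquad V=U+\sum_{1\le j_2,\dots,j_\ell\le k}\cK^1_m(0,y_{2,j_2},\dots,y_{\ell,j_\ell}).
\]
\State \textbf{Online Stage:} for each $\mu\in\cP$, compute the Galerkin solution $\hat u_\mu\in V$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of the cRCGBM}
A \emph{segment in direction $i$} is a subset of $[0,1]^\ell$ on which $s_i$ runs through $[0,1]$ and the other coordinates are fixed. Changing $s_i$ adds a multiple of $I$ to $B_iA[s]$. Hence $\cK_m^i(s)$ is the same space $\cK(\lambda)$ for all $s$ on such a segment $\lambda$. This is the invariance used in \cite{LZZ}. The condition number of $B_iA[s]$ is at most $\chi^2$, so the classical PCG estimate yields
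\begin{equation}\label{eq:line}
\dist(v(s),\cK(\lambda))\le2q_0^m\quad\text{for }s\in\lambda,\qquad q_0:=\frac{\chi}{\chi+1}.
\end{equation}

We need the following known propagation of smallness (cf.~\cite{Vessella}). A proof is included for convenience.

\begin{lemma}\label{lem:small}
Let $Q\subset\mathbb R^p$ be compact and convex, and let $a,b>0$. There are $C$ and $\gamma\in(0,1]$, depending only on $Q,a,b$, with the following property. Suppose that $\varphi$ is holomorphic with $|\varphi|\le2$ on the complex $b$-neighborhood of $Q$, and that $|\varphi|\le\delta$ on a subset of $Q$ of measure at least $a$. Then $|\varphi|\le C\delta^\gamma$ on $Q$.
\end{lemma}
\begin{proof}
Polar coordinates about any $x\in Q$ give a chord of $Q$ starting at $x$ that meets the subset in a set of length at least $c(Q,a)>0$. So we may assume $Q=[0,1]$, and also $0<\delta<1$. Divide $Q$ into equal intervals of a fixed length $h\le ab/8$. The subset has density at least $a$ in one of them, say $Q'$.

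The Taylor polynomial of degree less than $j$ at the midpoint of $Q'$ approximates $\varphi$ on $Q'$ within $4(h/b)^j$. The Remez inequality gives
\[
\sup_{Q'}|\varphi|\le(4/a)^j\big(\delta+8(h/b)^j\big)\le(4/a)^j\delta+8\cdot2^{-j}.
\]
For $j=\lceil\log(1/\delta)/\log(8/a)\rceil$ this is at most a constant times a positive power of $\delta$. The two-constants theorem, applied in the neighborhood slit along $Q'$, completes the proof.
\end{proof}

Given $\delta>0$, a segment $\lambda$ and a finite-dimensional subspace $Y$, let $r(\lambda,Y)$ be the least dimension of a subspace $E$ such that
\[
\dist(v(s),Y+E)\le2\sqrt\delta\quad\text{for all }s\in\lambda.
\]
This numerical rank does not increase when $Y$ grows. The next lemma shows that all segments share one budget of ranks.

\begin{lemma}\label{lem:budget}
Let $n\ge1$ and $2q_0^m\le\delta\le1/125$. Assume that all $v(s)$ lie within $\delta$ of a subspace $E_0$ of dimension at most $n$. Then for any segments $\lambda_1,\dots,\lambda_L$,
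\[
\sum_{l=1}^Lr(\lambda_l,U_{l-1})\le3n,\qquad U_l:=\cK(\lambda_1)+\dots+\cK(\lambda_l),\quad U_0:=\{0\}.
\]
\end{lemma}
\begin{proof}
We visit the segments in order and build a list $w_1,w_2,\dots$. On $\lambda_l$, consider the orthogonal projections $w$ of $v(s)$, $s\in\lambda_l$, onto $\cK(\lambda_l)$. As long as one of them has distance greater than $\sqrt\delta$ from the span of the list, we append it.

Each listed vector has norm at most $1$ and, by \eqref{eq:line}, lies within $2\delta$ of $E_0$. Let $P$ be the orthogonal projection onto $E_0$ and $X=\delta^2P+(I-P)$. Then $(Xw_i,w_i)\le5\delta^2$. Any compression of $X$ has at most $n$ eigenvalues below $1$, and none below $\delta^2$. If the list reached length $3n$, then \eqref{eq:hadamard} would give
\[
\delta^{3n}<\vol(w_1,\dots,w_{3n})^2\le\delta^{-2n}(5\delta^2)^{3n}=(125\delta)^n\delta^{3n},
\]
which is impossible.

When we leave $\lambda_l$, every $v(s)$ with $s\in\lambda_l$ lies within $\delta+\sqrt\delta$ of the span of the list. The vectors from earlier segments belong to $U_{l-1}$. So $r(\lambda_l,U_{l-1})$ is at most the number of vectors appended on $\lambda_l$.
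\end{proof}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:spd} and \eqref{eq:affine}. There are $C,\gamma>0$ and $q\in(0,1)$, depending only on $\chi$, $\theta(\cP)$ and $\theta(\mu_0),\dots,\theta(\mu_\ell)$, such that the following holds for all $n,k,m\ge1$. With probability at least $1-C\sqrt{n/k^{J-1}}$, the space $V$ of Algorithm \ref{alg:cross} satisfies
\[
\sigma(V)\le C\big(d_n^\gamma+q^m\big).
\]
\end{theorem}
\begin{proof}
All constants below depend only on the data named in the theorem.

\emph{Step 1: widths on the cube.} For $\vartheta\in\mathbb C^J$ let $u(\vartheta)=(\sum_j\vartheta_jA_j)^{-1}f$ where it is defined. Let $Q$ be the convex hull of $\{t\theta(\mu):\mu\in\cP,\ 1\le t\le2J\}$. On $Q$ we have $\sum_j\vartheta_jA_j\ge I$. Each $A_j$ is a fixed linear combination of the $A(\mu_i)$, so $\|A_j\|\le C$. By a Neumann series, $u$ is holomorphic and bounded by $2$ on a fixed complex neighborhood of $Q$. Thus Lemma \ref{lem:small} applies to $(z,u(\bullet))$ for each unit vector $z\in\cH$. Note that $u(t\vartheta)=u(\vartheta)/t$ and
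\[
v(s)=u(\vartheta(s)),\qquad\vartheta(s):=\theta(\mu_0)+\sum_is_i\theta(\mu_i),\qquad t\vartheta(s)\in Q\ \text{ for }1\le t\le2.
\]

Choose $E_0$ with $\dim E_0\le n$ and $\sigma(E_0)\le d_n+q_0^m$. For a unit vector $z\perp E_0$ we have $|(z,u)|\le d_n+q_0^m$ on the set of positive measure in \eqref{eq:affine}. By Lemma \ref{lem:small}, all $v(s)$ lie within
\[
\delta:=C_0(d_n+q_0^m)^{\gamma_0}
\]
of $E_0$. We take $C_0$ so large that $\delta\ge2q_0^m$. Since $\sigma(V)\le1$, we may assume $\delta\le1/125$.

\emph{Step 2: a typical segment has low rank modulo $U$.} Fix a direction $i$. Let $\lambda_l$ be the segment through $s^l$ in this direction, and let $\lambda$ be an independent, uniformly distributed segment in the same direction. With $U_l\subset U$ as in Lemma \ref{lem:budget},
\[
\mathbb E\,r(\lambda,U)\le\mathbb E\,r(\lambda,U_{l-1})=\mathbb E\,r(\lambda_l,U_{l-1}),\qquad1\le l\le L.
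\]
Averaging over $l$ gives
\begin{equation}\label{eq:rank}
\mathbb E\,r(\lambda,U)\le3n/L.
\end{equation}

\emph{Step 3: the nodes detect smallness on most segments.} Write $\varphi_z(s)=(z,v(s))$. Let $\omega$ be Lebesgue measure on $[0,1]$, and let $\omega_i$ be the empirical measure of $y_{i,1},\dots,y_{i,k}$. We identify a segment $\lambda$ in direction $i\ge2$ with $[0,1]$. We call it \emph{good} if, for all unit vectors $z\perp U$ and all $a>0$, the restriction of $\varphi_z$ to $\lambda$ satisfies
\begin{equation}\label{eq:good}
\omega_i\{|\varphi_z|>a\}\le\tfrac14\quad\Longrightarrow\quad\omega\{|\varphi_z|>a+4\sqrt\delta\}\le\tfrac12.
\end{equation}

Fix $\lambda$ and $U$, and let $r=r(\lambda,U)$. The subspace $E$ in the definition of $r$ may be taken orthogonal to $U$. Let $P_E$ be the orthogonal projection onto it. The functions $(z,P_Ev(\bullet))$, $z\in\cH$, form a space $F$ of dimension at most $r$ on $\lambda$. For a unit vector $z\perp U$, the function $\varphi_z$ is uniformly within $2\sqrt\delta$ of an element of $F$. Hence $\lambda$ is good whenever
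\[
\Delta:=\sup_{g\in F}\big|(\omega_i-\omega)\{|g|>1\}\big|\le\tfrac14.
\]

If $r=0$, then $\Delta=0$. Otherwise the sets $\{g>1\}$, $g\in F$, are positivity sets of a function space of dimension at most $r+1$. They therefore have VC dimension at most $r+1\le2r$ \cite{Dudley}. For a class of VC dimension $p$, the expected uniform deviation of the empirical measure of $k$ independent samples is at most $C\sqrt{p/k}$ \cite[Theorem 8.3.23]{Vershynin}. Since $\{|g|>1\}$ is the disjoint union of $\{g>1\}$ and $\{-g>1\}$, we get $\mathbb E\Delta\le C\sqrt{r/k}$. So $\lambda$ fails to be good with probability at most $C\sqrt{r/k}$.

On the segments in direction $i$, consider the random probability measure
\[
\pi_i:=\omega^{\otimes(i-1)}\otimes\omega_{i+1}\otimes\dots\otimes\omega_\ell.
\]
Let $\beta_i$ be the $\pi_i$-measure of the segments that are not good. A segment drawn from $\pi_i$ is, unconditionally, uniformly distributed and independent of $U$ and $\omega_i$. By \eqref{eq:rank} and Jensen's inequality,
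\[
\mathbb E\beta_i\le C\sqrt{n/(Lk)}=C\sqrt{n/k^\ell}.
\]
Therefore, with probability at least $1-C\sqrt{n/k^\ell}$, we have $\beta_i\le4^{-\ell}$ for all $2\le i\le\ell$. We work on this event.

\emph{Step 4: propagation through the coordinates.} Let $z\perp V$ be a unit vector. Define
\[
\delta_1=\delta,\qquad\delta_i=C_1(\delta_{i-1}+4\sqrt\delta)^{\gamma_1},\qquad
e_i=\big(\omega^{\otimes i}\otimes\omega_{i+1}\otimes\dots\otimes\omega_\ell\big)\{|\varphi_z|>\delta_i\},
\]
where $C_1,\gamma_1$ are the constants of Lemma \ref{lem:small} on a segment with $a=1/2$. The space $V$ contains $\cK(\lambda)$ for every segment $\lambda$ in direction $1$ whose fixed coordinates are nodes. So $e_1=0$ by \eqref{eq:line}.

Let $i\ge2$. By Markov's inequality, the segments in direction $i$ with $\omega_i\{|\varphi_z|>\delta_{i-1}\}>1/4$ have $\pi_i$-measure at most $4e_{i-1}$. On any other good segment, \eqref{eq:good} and Lemma \ref{lem:small} give $|\varphi_z|\le\delta_i$ everywhere. Hence
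\[
e_i\le4e_{i-1}+\beta_i,
\]
and $e_\ell\le1/2$. In other words, $|\varphi_z|\le\delta_\ell$ on at least half of the cube.

By homogeneity, $|(z,u)|\le\delta_\ell$ at the corresponding points $t\vartheta(s)$, $1\le t\le2$. These form a subset of $Q$ of measure at least $\frac12|\det(\theta(\mu_0),\dots,\theta(\mu_\ell))|$. A last application of Lemma \ref{lem:small} gives $|(z,u_\mu)|\le C\delta^{\gamma_2}$ for all $\mu\in\cP$, with some $\gamma_2\in(0,1]$. Taking the supremum over $z$ completes the proof.
\end{proof}

Choosing $k$ as a large multiple of $n^{1/(J-1)}$ gives \eqref{eq:intro1}.

\subsection{Lower Bounds on the Number of Krylov Subspaces}
If $\dim\cH<\infty$ and $d_n=0$, letting $m\to\infty$ in Theorem \ref{thm:exact} shows that $\cM$ lies in a sum of $O(n^{(J-2)/(J-1)})$ Krylov subspaces. We now show that this count is optimal, and that it fails for a single prescribed preconditioner.

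Both examples have the form
\begin{equation}\label{eq:example}
\cP=\{y\in\mathbb R^\ell:|y|\le1/6\},\qquad A(y)=2(I-T(y)),
\end{equation}
where $T(y)$ is self-adjoint and linear in $y$, and $\|T(y)\|\le3|y|$. So \eqref{eq:spd} and \eqref{eq:affine} hold with fixed data. By an \emph{exact Krylov subspace} we mean a Krylov subspace, of any order, of $A(y')^{-1}A(y'')$ started at $A(y')^{-1}f$, with $y',y''\in\cP$. It is spanned by Taylor coefficients of $t\mapsto(A(y')+tA(y''))^{-1}f$. It therefore lies in the span of the solutions $u_y$ with $y$ between $y'$ and $y''$.

\begin{proposition}\label{prop:sharp}
\emph{(a)} For each $J\ge2$ and arbitrarily large $n$, there is a problem \eqref{eq:example} with $d_n=0$ such that any sum of exact Krylov subspaces containing $\cM$ has at least $n^{(J-2)/(J-1)}/(J-1)$ summands.

\emph{(b)} For $J=3$ and arbitrarily large $n$, there is a problem \eqref{eq:example} with $d_n=0$ for which at least $n/(3\log_2n)$ summands are needed if all of them use the preconditioner $A(0)^{-1}$.
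\end{proposition}
\begin{proof}
(a) Let $\cH=\bigoplus_{j=0}^p(\mathbb R^\ell)^{\otimes j}$ be a truncated Fock space, and let $f=1$ in its first summand. Let $c(y)x=y\otimes x$, with $c(y)=0$ on the last summand, and set $T(y)=c(y)+c(y)^*$. For $y\ne0$ the cyclic subspace of $T(y)$ and $f$ is $\Span\{y^{\otimes j}:j\le p\}$. Hence $\cM$ spans the symmetric tensors of degree at most $p$, whose dimension is
\[
n=\binom{p+\ell}{\ell}\ge\frac{(p+1)^\ell}{\ell^\ell}.
\]

On the cyclic subspace, $T(y)$ is $|y|$ times the adjacency matrix of a path with $p+1$ vertices. So the determinant $D(y)$ of $I-T(y)$ on this subspace is a polynomial in $|y|^2$. By Cramer's rule, $D(y)u_y$ is a polynomial of degree at most $p$ along each line through the origin. Being analytic at the origin, it is a polynomial of degree at most $p$ in $y$. Thus the solutions on \emph{any} line span at most $p+1$ dimensions. At least $n/(p+1)\ge n^{1-1/\ell}/\ell$ summands are needed.

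(b) Identify $\mathbb R^2$ with $\mathbb C$. We grow a tree from a root in $p$ stages. At stage $i$, attach two paths of length $2^{p-i}$ to each current leaf. Label the edges of one path by $y$ and those of the other by $\bar y$. The tree has $1+p2^p$ vertices, each of degree at most $3$. Let $\cH$ be the space of complex functions on the vertices, viewed as a real space of dimension $n=2+2p2^p$. Let $f$ be the indicator of the root, and let $T(y)$ be the Hermitian matrix whose (child, parent) entries are the labels.

A diagonal unitary matrix conjugates $T(y)$ to $|y|$ times the adjacency matrix. All leaves are equivalent under automorphisms of the unlabeled rooted tree. With $K=2^p-1$, the values of $u_y$ at the leaves are therefore
\[
g(|y|)\,y^a\bar y^{K-a},\qquad a=0,\dots,K,
\]
where $g(|y|)>0$ for $y\ne0$. Given at most $K$ lines through the origin, choose a nonzero real homogeneous polynomial $h$ of degree $K$ that vanishes on them. There is $z\in\cH$ with $(z,u_y)=g(|y|)h(y)$. This $z$ is orthogonal to the corresponding Krylov subspaces but not to $\cM$. So at least $2^p\ge n/(3\log_2n)$ summands are needed.
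\end{proof}

\section{Inexact Preconditioners}\label{sec:inexact}
In this section $\dim\cH=\infty$. We assume \eqref{eq:spd}, but no affine structure. Fix $\kappa>1$ and let
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

An \emph{input} consists of a basis of $\cH$, i.e., an isomorphism $\Phi:\ell^2(\mathbb N)\to\cH$, and self-adjoint operators $B(\mu)$ such that the spectrum of $B(\mu)A(\mu)$ lies in $[1,\kappa]$. In coordinates, the stiffness matrix, load vector and preconditioner are
\[
\mathbb A(\mu)=\Phi^*A(\mu)\Phi,\qquad\mathbf f=\Phi^*f,\qquad\mathbb B(\mu)=\Phi^{-1}B(\mu)(\Phi^*)^{-1}.
\]
A \emph{method} is a deterministic rule that may know $A(\mu)$, $f$ and all solutions as abstract objects. It sees the input only through two kinds of adaptively chosen calls.
\begin{itemize}
\item A \emph{charged call} returns $\mathbb B(\mu)\mathbf y$ for chosen $\mu$ and $\mathbf y$.
\item A \emph{free call} returns $\Phi^*h$ for a chosen $h\in\cH$, or $\Phi^*T\Phi\mathbf x$ for a chosen bounded operator $T$ and vector $\mathbf x$. This covers $\mathbf f$ and all products with stiffness and mass matrices.
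\end{itemize}
The total number of calls may be arbitrarily large, but it must be bounded independently of the input. This requirement models mesh-independent cost and excludes unpreconditioned iterations run to convergence.

The method returns any finite number of vectors $\mathbf x_i$, and $V=\Span\{\Phi\mathbf x_i\}$. They need not lie in a Krylov subspace. Let $N(\varepsilon)$ be the least $N$ for which some method, on every input, makes at most $N$ charged calls and achieves $\sigma(V)\le\varepsilon$.

\subsection{Convergence of Warm-Started PCG}
The upper bound in \eqref{eq:intro2} is attained by Algorithm \ref{alg:warm}. It uses an estimator $\eta$ that satisfies, for some $\beta\ge1$,
\begin{equation}\label{eq:estimator}
\|u_\mu-\hat u_\mu\|_\mu\le\eta(\mu)\le\beta\dist(u_\mu,V).
\end{equation}

\begin{algorithm}[ht]
\caption{Warm-started PCG for constructing $V$}\label{alg:warm}
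\begin{algorithmic}
\State \textbf{Input:} a set $\cP'\subset\cP$ and tolerances $\varepsilon>\delta>0$.
\State \textbf{Offline Stage:} set $V=\{0\}$;
\While{some $\mu\in\cP'$ has $\eta(\mu)>\varepsilon$}
\State take any such $\mu$ and run $\lceil\log(2\eta(\mu)/\delta)/\log(1/\rho)\rceil$ PCG steps with $B(\mu)$ from $\hat u_\mu$;
\State add the last iterate to $V$;
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:volume}
If $w_1,\dots,w_p$ lie within $\delta$ of $\cM$ and $0<t\le1$, then
\[
\vol(w_1,\dots,w_p)\le\big(4\delta/\sqrt t\big)^p\exp\big((1+t)W(\delta)\big).
\]
\end{lemma}
\begin{proof}
For $j\ge0$ let $n_j=\#\{n\ge0:d_n\ge2^{j+1}\delta\}$. Then $\sum_jn_j\le W(\delta)/\log2$. Since $d_{n_j}<2^{j+1}\delta$, there is an orthogonal projection $Q_j$ whose kernel has dimension at most $n_j$ and such that $\|Q_jw_i\|\le3\cdot2^j\delta$ for all $i$. The operator $X=\sum_j4^{-(1+t)j}Q_j$ satisfies
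\[
(Xw_i,w_i)\le\frac{9\delta^2}{1-4^{-t}}\le\frac{12\delta^2}{t}.
\]
Any compression $X_E$ has at most $n_j$ eigenvalues below $4^{-(1+t)j}$. Hence
\[
\det X_E\ge4^{-(1+t)\sum_jn_j}\ge e^{-2(1+t)W(\delta)},
\]
and the claim follows from \eqref{eq:hadamard}.
\end{proof}

\begin{lemma}\label{lem:upper}
Assume \eqref{eq:estimator}, and suppose that updating $\eta$ costs at most $\nu$ charged calls per enrichment. For $0<t\le1$ set
\[
\Gamma=16\beta t^{-1/2}\rho^{-\nu-1},\qquad\delta=\varepsilon\Gamma^{-1-1/t}.
\]
Then Algorithm \ref{alg:warm} stops after at most $(1+t)^2W(\delta)/\log(1/\rho)$ charged calls, whatever parameters it selects.
\end{lemma}
\begin{proof}
Let $w_i$ be the $i$-th added vector and $\eta_i>\varepsilon$ the corresponding estimate. By the PCG bound, $w_i$ lies within $\delta$ of the selected solution. Its distance from the previous space is therefore at least $\eta_i/\beta-\delta\ge\eta_i/(2\beta)$. Lemma \ref{lem:volume} gives
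\[
\sum_ix_i\le(1+t)W(\delta),\qquad x_i:=\log\frac{\eta_i\sqrt t}{8\beta\delta}\ge\frac{\log\Gamma}{t}.
\]
The cost of the $i$-th enrichment, multiplied by $\log(1/\rho)$, is at most
\[
\log(2\eta_i/\delta)+(\nu+1)\log(1/\rho)=x_i+\log\Gamma\le(1+t)x_i.
\]
Summing over $i$ completes the proof.
\end{proof}

For a problem with $J$ affine terms, one may take the usual residual estimator
\[
\eta(\mu)^2=\chi\,(B(\mu_0)r_\mu,r_\mu),\qquad r_\mu=f-A(\mu)\hat u_\mu.
\]
It satisfies \eqref{eq:estimator} with $\beta=\chi^{3/2}\sqrt\kappa$. After one call for $B(\mu_0)f$, it needs the $\nu=J$ vectors $B(\mu_0)A_jw_i$ per enrichment. In this case the bound of Lemma \ref{lem:upper} is reached, up to that one call, without any prior knowledge of $\cM$.

\subsection{Optimality}
The lower bound rests on the following construction. In a Hilbert space with inner product $\langle\bullet,\bullet\rangle$ and norm $|\bullet|$, a \emph{triangular system} is a pair of orthonormal families $s_1,\dots,s_p$ and $g_1,\dots,g_p$ such that $g_j\perp s_i$ for $i\le j$. Let $\Pi$ be the orthogonal projection onto $\Span\{g_j\}$, let $\tau=\sqrt{1-\rho^2}$, and define
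\begin{gather*}
D=\tau(I-\Pi)+\Pi,\qquad R=\sum_j\langle s_j,\bullet\rangle g_j,\qquad z_i=D(s_i-\rho g_i),\\
C=D(I-\rho R)(I-\rho R)^*D,\qquad C'=D(I-\rho R)D.
\end{gather*}
The operator $C'$ will be used in Section \ref{sec:nonsym}.

\begin{lemma}\label{lem:triangular}
A triangular system has the following properties.
\begin{itemize}
\item[(i)] $(1-\rho)^2I\le C\le(1+\rho)^2I$ and $|I-C'|\le\rho$.
\item[(ii)] $\vol(z_1,\dots,z_p)=1$ and $z_i+\rho g_i\in\Span\{s_i,g_1,\dots,g_{i-1}\}$.
\item[(iii)] If $Dw\in\Span\{s_i\}$, then $Cw,C'w\in\Span\{z_i\}$. Extending the system by further pairs changes none of $Dw$, $Cw$, $C'w$ and $z_1,\dots,z_p$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $|x|=1$ and $a=|\Pi x|$. Then $|Dx|^2=\tau^2+\rho^2a^2$ and $|R^*Dx|=a$. So $\langle Cx,x\rangle^{1/2}$ lies between $|Dx|-\rho a$ and $|Dx|+\rho a$. The product of these two numbers is $1-\rho^2$, and the larger is at most $1+\rho$. This proves the bounds on $C$. Next, $I-C'=\rho^2(I-\Pi)+\rho RD$, and the two terms have orthogonal ranges. Thus
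\[
|(I-C')x|^2\le\rho^4(1-a^2)+\rho^2(\tau^2+\rho^2a^2)=\rho^2.
\]

(ii) Let $S,G,Z$ have the columns $s_i,g_i,z_i$. The matrix $K=G^*S$ is strictly upper triangular, and
\[
Z=\tau(S-GK)+G(K-\rho I).
\]
This gives the second claim. The two terms again have orthogonal ranges, so
\[
Z^*Z=\tau^2(I-K^tK)+(K-\rho I)^t(K-\rho I)=(I-\rho K)^t(I-\rho K).
\]
The last matrix has determinant one.

(iii) The operator $I-\rho R^*$ preserves $\Span\{s_i\}$, and $D(I-\rho R)s_i=z_i$. This gives the first claim. The space $Y=\Span\{s_i,g_i:i\le p\}$ is invariant under $D$ and $D^{-1}$, so it contains $w$. Later vectors $g_j$ are orthogonal to $Y$, and later vectors $s_j$ are orthogonal to $s_1,\dots,s_p$. Hence an extension changes neither $D$ and $R^*$ on $Y$, nor $R$ on $\Span\{s_1,\dots,s_p\}$.
\end{proof}

We also need to reveal the basis gradually. Let $X\subset\ell^2(\mathbb N)$ and $Y\subset\cH$ be finite-dimensional. Injective linear maps $\phi:X\to\cH$ and $\psi:Y\to\ell^2(\mathbb N)$ are called \emph{compatible} if
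\[
(\phi\mathbf x,h)=\mathbf x\cdot\psi h\quad\text{for all }\mathbf x\in X,\ h\in Y.
\]

\begin{lemma}\label{lem:extend}
For a compatible pair there is an isomorphism $\Phi$ with $\Phi|_X=\phi$ and $\Phi^*|_Y=\psi$.
\end{lemma}
\begin{proof}
The adjoint $\psi^*:\ell^2(\mathbb N)\to Y$ is onto; let $E$ be its kernel. Compatibility says that $P_Y\phi=\psi^*$ on $X$, where $P_Y$ is the orthogonal projection. So $\phi$ maps $X\cap E$ injectively into $Y^\perp$. Extend this map to an isomorphism $\Phi:E\to Y^\perp$.

Write $X=(X\cap E)\oplus X'$ and $\ell^2(\mathbb N)=E\oplus X'\oplus X''$. Set $\Phi=\phi$ on $X'$ and $\Phi=\psi^*$ on $X''$. Then $P_Y\Phi=\psi^*$, which means $\Phi^*|_Y=\psi$. Finally, $\Phi$ is block triangular with the invertible diagonal blocks $E\to Y^\perp$ and $X'\oplus X''\to Y$.
\end{proof}

\begin{theorem}\label{thm:inexact}
Let $\dim\cH=\infty$ and assume \eqref{eq:spd}. For each $t\in(0,1]$ there is $c=c(t,\kappa,\chi)>0$ such that, for all $\varepsilon>0$,
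\[
W(\sqrt\chi\,\varepsilon)\le N(\varepsilon)\log(1/\rho)\le(1+t)^2\,W(c\varepsilon).
\]
\end{theorem}
\begin{proof}
For the upper bound, choose a finite set $\cP'$ whose solutions form an $\varepsilon/2$-net of $\cM$. Run Algorithm \ref{alg:warm} with tolerance $\varepsilon/2$ and with the exact energy error $\eta(\mu)^2=(f,u_\mu)-(f,\hat u_\mu)$. This estimator needs only free calls, so Lemma \ref{lem:upper} applies with $\beta=\sqrt\chi$ and $\nu=0$.

For the lower bound, take a method with at most $N$ charged calls and accuracy $\varepsilon$. Fix $\zeta\in(0,1)$ and $n\ge1$ with $d_{n-1}>0$. Greedy selection gives $u_1,\dots,u_n\in\cM$ with
\[
\vol(u_1,\dots,u_n)\ge d_0d_1\cdots d_{n-1}.
\]

\emph{Step 1: a norm common to all parameters.} Let $e(\mu)\in[1,\chi]$ be the minimum of the essential spectrum of $A(\mu)$, and set
\[
\langle v,w\rangle_\mu=(A(\mu)v,w)/e(\mu).
\]
The positive part $F(\mu)$ of $I-A(\mu)/e(\mu)$ is compact and norm-continuous in $\mu$, and $F(\mu)\le(1-1/\chi)I$. Since $\cP$ is compact, there is a finite-dimensional space $\cH_0\ni u_1,\dots,u_n$ whose orthogonal projection $P_0$ satisfies $\|F(\mu)-P_0F(\mu)P_0\|\le\zeta/\chi$ for all $\mu$. Define
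\[
\|v\|_*^2=\chi^{-1}\|P_0v\|^2+\|v-P_0v\|^2.
\]
From $A(\mu)/e(\mu)\ge I-F(\mu)$ we obtain
\begin{equation}\label{eq:common}
(1-\zeta)\|v\|_*^2\le\langle v,v\rangle_\mu,\qquad\|v\|_*\le\|v\|.
\end{equation}
The spectral subspace $\cH_\mu$ of $A(\mu)$ for $[1,(1+\zeta)e(\mu)]$ is infinite-dimensional. Each $g\in\cH_\mu$ with $\langle g,g\rangle_\mu=1$ has $\|g\|^2\ge1/(1+\zeta)$.

\emph{Step 2: answering the calls.} We maintain three objects, all empty at first: a compatible pair $(\phi,\psi)$; a list $\mathcal Z$ of vectors whose span contains the range of $\phi$; and, for each $\mu$, a triangular system with respect to $\langle\bullet,\bullet\rangle_\mu$, with operators $C_\mu$ and $D_\mu$.

Below, $\Phi$ is an extension of the current pair given by Lemma \ref{lem:extend}. To \emph{record} a value of $\Phi$ or $\Phi^*$ means to extend $\phi$ or $\psi$ by this value, which preserves compatibility. A vector is \emph{fresh} if it is orthogonal in $\cH$ to $\cH_0$ and to the finitely many vectors that have occurred so far.
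\begin{itemize}
\item For a free call $\Phi^*h$, we return and record this value.
\item For a free call $\Phi^*T\Phi\mathbf x$, we first define $\phi\mathbf x$ if it is not yet defined. On the $j$-th such occasion, we take $b=\Phi\mathbf x$, then a fresh unit vector $g$, and $\Lambda>2^j\|b\|/\zeta$. We set $\phi\mathbf x=b+\Lambda g$, which keeps the pair compatible, and append $z=g+b/\Lambda$ to $\mathcal Z$. We then answer as for the call $\Phi^*h$ with $h=T\phi\mathbf x$.
\item For a charged call $(\mu,\mathbf y)$, let $h=(\Phi^*)^{-1}\mathbf y$ and $w=A(\mu)^{-1}h$. If $D_\mu w\notin\Span\{s_1,\dots,s_p\}$, we extend the system of $\mu$ as follows. The vector $s_{p+1}$ is obtained from $D_\mu w$ by Gram--Schmidt. The vector $g_{p+1}\in\cH_\mu$ is fresh, and it is normalized and orthogonal to $s_1,\dots,s_{p+1},g_1,\dots,g_p$ in $\langle\bullet,\bullet\rangle_\mu$. We append $z_{p+1}$ to $\mathcal Z$. As $w$ lies in the span of the vectors just listed, $D_\mu w$ is unchanged. In either case, $b=(1-\rho)^{-2}C_\mu w$ lies in $\Span\mathcal Z$ by Lemma \ref{lem:triangular}(iii). We return $\mathbf x=\Phi^{-1}b$ and record $\Phi^*h=\mathbf y$ and $\Phi\mathbf x=b$.
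\end{itemize}

At every moment, the answers given so far are those of the input formed by $\Phi$ and
\[
B(\mu)=(1-\rho)^{-2}C_\mu A(\mu)^{-1}.
\]
This follows from Lemma \ref{lem:triangular}(iii). The input is admissible by Lemma \ref{lem:triangular}(i), because $C_\mu$ is self-adjoint in $\langle\bullet,\bullet\rangle_\mu$ and $(1+\rho)^2/(1-\rho)^2=\kappa$. Hence the method stops. We treat its output vectors like the vector $\mathbf x$ of a free call. For the resulting input, $V\subset\Span\mathcal Z$, and so $\dist(u_i,\Span\mathcal Z)\le\varepsilon$ for all $i$.

\emph{Step 3: comparing volumes.} Let $\vol_*$ denote volume in $\|\bullet\|_*$. At most $N$ vectors of $\mathcal Z$ come from charged calls. Those belonging to one parameter $\mu$ have volume one in $\langle\bullet,\bullet\rangle_\mu$ by Lemma \ref{lem:triangular}(ii). The $j$-th of the other vectors has norm at most $1+2^{-j}\zeta$. Volume is submultiplicative under unions of families, so \eqref{eq:common} gives
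\[
\vol_*(u_1,\dots,u_n,\mathcal Z)\le\varepsilon^n\vol_*(\mathcal Z)\le\varepsilon^n\exp(\zeta)(1-\zeta)^{-N/2}.
\]

On the other hand, each $z\in\mathcal Z$ was created with a fresh vector $g$. This $g$ is orthogonal to $u_1,\dots,u_n$ and to the predecessors of $z$. Since $g\perp\cH_0$, inner products with $g$ are the same for $\|\bullet\|$ and $\|\bullet\|_*$. The component of $z$ along $g$ has length $1$ for a free call. By Lemma \ref{lem:triangular}(ii), it has length $\rho\|g\|\ge\rho/\sqrt{1+\zeta}$ for a charged call. Therefore
\[
\vol_*(u_1,\dots,u_n,\mathcal Z)\ge\chi^{-n/2}d_0\cdots d_{n-1}\big(\rho/\sqrt{1+\zeta}\big)^N.
\]
Combining the two bounds and letting $\zeta\to0$ yields
\[
N\log\frac1\rho\ge\sum_{j<n}\log\frac{d_j}{\sqrt\chi\,\varepsilon}.
\]
Maximizing over $n$ completes the proof.
\end{proof}

The lower bound applies in particular to methods that use one preconditioner $B(\mu_0)$. For these the upper bound holds with $\kappa\chi^2$ in place of $\kappa$, since the spectrum of $\chi B(\mu_0)A(\mu)$ lies in $[1,\kappa\chi^2]$.

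\section{Nonsymmetric and Indefinite Problems}\label{sec:nonsym}
We now replace \eqref{eq:spd} by the stability conditions
\begin{equation}\label{eq:infsup}
\|A(\mu)\|\le\chi,\qquad\|A(\mu)^{-1}\|\le1.
\end{equation}
After scaling, these cover convection-diffusion, Stokes and nonresonant Helmholtz problems. The admissible preconditioners are now those with
\[
\|I-B(\mu)A(\mu)\|\le\rho
\]
for a given $\rho\in(0,1)$. Methods and $N(\varepsilon)$ are defined as in Section \ref{sec:inexact}. In particular, the transposed preconditioner is not available.

\begin{theorem}\label{thm:nonsym}
Let $\dim\cH=\infty$ and assume \eqref{eq:infsup}. For each $t\in(0,1]$ there is $c=c(t,\rho)>0$ such that, for all $\varepsilon>0$,
\[
W(\varepsilon)\le N(\varepsilon)\log(1/\rho)\le(1+t)^2\,W(c\varepsilon).
\]
\end{theorem}
\begin{proof}
For the upper bound, replace PCG in Algorithm \ref{alg:warm} by the iteration $w\mapsto w+B(\mu)(f-A(\mu)w)$, which reduces the error by the factor $\rho$. Let $\hat u_\mu$ be the orthogonal projection of $u_\mu$ onto $V$ and $\eta(\mu)=\dist(u_\mu,V)$. Both are obtained by free calls. The proof of Lemma \ref{lem:upper} applies with $\beta=1$ and $\nu=0$, and we use a finite net as before.

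For the lower bound, repeat Steps 2 and 3 of the proof of Theorem \ref{thm:inexact} with
\[
\langle\bullet,\bullet\rangle_\mu=(\bullet,\bullet),\qquad\|\bullet\|_*=\|\bullet\|,\qquad\cH_\mu=\cH,\qquad\cH_0=\Span\{u_1,\dots,u_n\},
\]
and with $C'_\mu$ in place of $(1-\rho)^{-2}C_\mu$. The preconditioners $C'_\mu A(\mu)^{-1}$ are admissible by Lemma \ref{lem:triangular}(i), and the factor $\chi^{-n/2}$ no longer appears.
\end{proof}

\section{Comparison of Exact and Inexact Preconditioners}\label{sec:compare}
We return to positive-definite problems with $\dim\cH=\infty$ and a fixed $\kappa>1$. Let $n(\varepsilon)=\min\{n:d_n\le\varepsilon\}$.

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:spd}. The following hold as $\varepsilon\to0$.
\begin{itemize}
\item[(a)] $N(\varepsilon)\log(1/\rho)/\log(1/\varepsilon)$ tends to $\dim\Span\cM$, which may be infinite.
\item[(b)] If $d_n\asymp n^{-\alpha}$ with $\alpha>0$, then $N(\varepsilon)\asymp n(\varepsilon)\asymp\varepsilon^{-1/\alpha}$.
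\item[(c)] If $\log(1/d_n)\sim bn^\alpha$ with $b,\alpha>0$, then
\[
N(\varepsilon)\sim\frac{\alpha}{\alpha+1}\cdot\frac{n(\varepsilon)\log(1/\varepsilon)}{\log(1/\rho)},\qquad n(\varepsilon)\sim\Big(\frac{\log(1/\varepsilon)}{b}\Big)^{1/\alpha}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
We have $W(\varepsilon)=\int_\varepsilon^\infty n(x)\,dx/x$. Evaluate this integral in each case and apply Theorem \ref{thm:inexact}. In (a) and (c), a constant rescaling of $\varepsilon$ does not affect the limit, so $t$ may be sent to zero.
\end{proof}

In case (b), the average cost is a bounded number of preconditioner applications per dimension of the optimal space. In case (c) with $\alpha=1$, the best method saves exactly one half of the cost of $n(\varepsilon)$ worst-case solves started from zero.

Let $N_{\rm ex}(\varepsilon)$ be defined like $N(\varepsilon)$, but with $B(\mu)=A(\mu)^{-1}$ and with charged calls restricted to $\mu_1,\dots,\mu_{J-1}$. Under \eqref{eq:affine}, Algorithm \ref{alg:cross} with a successful draw of the samples is such a method. Theorem \ref{thm:exact} gives, for small $\varepsilon$,
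\begin{equation}\label{eq:Nex}
N_{\rm ex}(\varepsilon)\le C\,n(\varepsilon^{2/\gamma})^{\frac{J-2}{J-1}}\log(1/\varepsilon).
\end{equation}
In case (c), exactness thus lowers the power of $\log(1/\varepsilon)$ from $1+\frac1\alpha$ to at most $1+\frac{J-2}{(J-1)\alpha}$. A separation holds without any assumption on the decay of the widths.

\begin{corollary}
Assume \eqref{eq:spd}, \eqref{eq:affine} and $\dim\Span\cM=\infty$. Then for every $\kappa>1$,
\[
\liminf_{\varepsilon\to0}N_{\rm ex}(\varepsilon)/N(\varepsilon)=0.
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:inexact} gives $N(\varepsilon)\ge c\,n(\sqrt\varepsilon)\log(1/\varepsilon)$ for small $\varepsilon$. Truncating the series $u_\mu=\chi^{-1}\sum_j(I-A(\mu)/\chi)^jf$ gives a polynomial in $\theta(\mu)$, so $n(\varepsilon)\le C\log^J(1/\varepsilon)$.

It follows that $n(\varepsilon^{2/\gamma})/n(\sqrt\varepsilon)$ stays bounded along some sequence $\varepsilon\to0$. Otherwise $n(e^{-x})$ would grow faster than every power of $x$. Along this sequence, \eqref{eq:Nex} gives
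\[
N_{\rm ex}(\varepsilon)/N(\varepsilon)\le C\,n(\sqrt\varepsilon)^{-1/(J-1)},
\]
which tends to zero.
\end{proof}

\end{document}
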